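\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain} \newtheorem{lemma}{Lemma}
\theoremstyle{plain} \newtheorem{proposition}{Proposition}
\theoremstyle{definition} \newtheorem{assumption}{Assumption}

\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\ind}[1]{\mathbf{1}_{\left\{#1\right\}}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\setA}{\mathcal{A}}
\newcommand{\setB}{\mathcal{B}}
\newcommand{\setX}{\mathcal{X}}
\newcommand{\ow}{\overline{w}}
\newcommand{\uw}{\underline{w}}
\newcommand{\RO}{R_{\mathrm{O}}}
\newcommand{\RM}{R_{\mathrm{M}}}

\title{Worst-Case Cost of Relaxing the Hazard Rate Order\\ for Single-Minded Buyers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

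\begin{abstract}
A single-minded buyer privately knows the bundle he wants and its value. For independent buyers with finitely many types, Abhishek and Hajek showed that the seller loses no revenue from not knowing the bundles, provided that larger bundles have larger values in the hazard rate order. We determine what remains of this result in the same model when the inequalities defining the order hold only up to a factor $\kappa>1$. The worst-case ratio of the optimal revenue with known bundles to the optimal revenue with private bundles is exactly $\kappa$. The lower bound holds for every $\kappa>1$ and against randomized auctions. It needs only one buyer with nested bundles, whose values are ordered by first order stochastic dominance. Regularity, which is irrelevant under the exact order, now makes an exponential difference: for regular distributions the worst-case ratio is $\ln\kappa+O(\ln\ln\kappa)$ as $\kappa\to\infty$. We also give a deterministic, dominant strategy auction that needs no regularity and is within a factor $\kappa+2\sqrt{\kappa-1}$ of the revenue with known bundles for $\kappa\le2$, and within a factor $2\kappa$ for $\kappa\ge2$.
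\end{abstract}

\section{Introduction} \label{sec:introduction}
Suppose that a seller faces $N$ \textit{single-minded} buyers \cite{Lehmann02}, each of whom wants one particular bundle of items. If the bundles are known, each buyer has one private number, and a revenue optimal auction follows from Myerson's theory \cite{Myerson81,Ledyard07,Elkind07}. If they are not, a buyer can ask for a superset of his bundle whenever the superset is cheaper. The seller's problem then becomes two dimensional.

Abhishek and Hajek \cite{AH10} identified a condition under which the second dimension is harmless. If the value of each buyer increases with his bundle in the \textit{hazard rate order}, then the optimal auction for known bundles stays truthful when the bundles are private. Conditions of this kind are also used for private sizes, deadlines, and flexibility levels \cite{Dizdar11,Pai13,Navabi16}. A distinctive feature of \cite{AH10} is that the distributions need not be regular. An example in \cite{AH10} shows that truthfulness can fail without the order, but it does not say how much revenue is at stake.

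Later work describes optimal mechanisms without the order when there is one buyer. Fiat et al.~\cite{Fiat16} solve the case of nested bundles, where lotteries may be needed. Devanur et al.~\cite{Devanur20} show that three bundles can require arbitrarily many lotteries, and that prices suffice if revenue is concave in the price. The related literature on price discrimination shows that a seller who cannot tell market segments apart may lose an unbounded factor \cite{Malueg06}, even for regular distributions \cite{Bergemann19}. These results do not relate the loss to the extent to which the order fails. Neither do continuity results for optimal revenue, such as those of \cite{Brustle20}, because distributions that nearly satisfy the order need not be multiplicatively close to any that satisfy it (Section~\ref{sec:discussion}).

This paper asks how far the hypothesis of \cite{AH10} can be weakened. We let each inequality in the definition of the hazard rate order fail by a factor of at most $\kappa$, and compare the optimal revenues with known and with private bundles. A first calculation suggests that the loss should be $\sqrt\kappa$. Take one buyer and two nested bundles whose best prices are in the wrong order. Exchanging the two prices reduces the product of the two revenues by a factor of at most $\kappa$. So one of the bundles can adopt the price of the other and lose at most $\sqrt\kappa$.

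Our main contribution is an example showing that this calculation is misleading. For every $\kappa>1$, there is one buyer with nested bundles for whom every mechanism loses a factor arbitrarily close to $\kappa$. The example comes from a recursive construction of matrices that are approximately supermodular, but in which every monotone path misses the row maximum by almost the whole permitted error in almost every row. We prove that no instance, with any number of buyers, loses more than $\kappa$. We then show that the worst case for regular distributions is only $\ln\kappa+O(\ln\ln\kappa)$. Thus the finding of \cite{AH10} that regularity is unnecessary does not extend to approximate orders. Finally, we modify the auction of \cite{AH10} so that it remains deterministic and truthful in dominant strategies. It loses a factor of at most $2\kappa$, and the factor tends to $1$ as $\kappa\to1$. To our knowledge, no tight bound in terms of the size of the violation was previously known.

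Section~\ref{sec:model} sets up the model and recalls what is needed from \cite{AH10}. Section~\ref{sec:results} contains the bounds and the auction. Section~\ref{sec:discussion} comments on their scope, and Section~\ref{sec:conclusions} concludes. The longer proofs are in the appendices.

\section{Model and Notation} \label{sec:model}
We use the model of \cite{AH10}. The \textit{type} of buyer $n\in\{1,\ldots,N\}$ is $Y_n\triangleq(B_n,X_n)$. The bundle $B_n$ lies in a family $\setB_n$ of subsets of a finite set of items. The value $X_n$ lies in $\setX_n\triangleq\{x_n^1,\ldots,x_n^{K_n}\}$, where $0\le x_n^1<\cdots<x_n^{K_n}$. Types are independent across buyers, and every element of $\setB_n\times\setX_n$ has positive probability. Write
\[
p_n(x|b)\triangleq\Prob{X_n=x\mid B_n=b},\qquad G_n(x|b)\triangleq\Prob{X_n\ge x\mid B_n=b}.
\]
We drop the subscript $n$ when only one buyer is involved. We also write $[T]\triangleq\{1,\ldots,T\}$, $z^+\triangleq\max\{z,0\}$, and $\min\emptyset\triangleq\infty$. Monotonicity in a bundle always refers to set inclusion.

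For a vector $\mb{b}$ of reported bundles, $\setA(\mb{b})$ denotes the collection of \textit{feasible} sets of buyers, namely those whose bundles are pairwise disjoint. An auction selects a set in $\setA(\mb{b})$, possibly at random, gives its members their reported bundles, and collects payments. Let $q_n(b,x)$ and $m_n(b,x)$ be the winning probability and the expected payment of buyer $n$ when he bids $(b,x)$ and the others are truthful. \textit{Incentive compatibility} (IC) and \textit{individual rationality} (IR) require, for all types $(b,x)$ and $(t,y)$ of buyer $n$,
\begin{align}
q_n(b,x)x-m_n(b,x)&\ge q_n(t,y)\ind{b\subseteq t}x-m_n(t,y), \label{eq:ic}\\
q_n(b,x)x-m_n(b,x)&\ge0. \label{eq:ir}
\end{align}
Let $\RO$ be the largest expected revenue under these constraints. Let $\RM$ be the largest expected revenue when \eqref{eq:ic} is imposed only for $t=b$, which amounts to known bundles. These are the values of the problems called OAP and MOAP in \cite{AH10}. Clearly $\RO\le\RM$.

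The \textit{revenue curve} of a bundle $b$ is the piecewise linear function on $[0,1]$ through the origin and the points $(G(x|b),xG(x|b))$, $x\in\setX$. Its slope on the segment with right endpoint $G(x^i|b)$ is the \textit{virtual valuation}
\[
w(b,x^i)=x^i-(x^{i+1}-x^i)\frac{G(x^{i+1}|b)}{p(x^i|b)}\quad(i<K),\qquad w(b,x^K)=x^K.
\]
An instance is \textit{regular} if every $w_n(b,\cdot)$ is nondecreasing, or equivalently, if every revenue curve is concave. The \textit{monotone virtual valuation} $\ow(b,x^i)$ is the slope, over the same interval, of the least concave majorant of the revenue curve. It is nondecreasing in the value, and it satisfies
\begin{equation} \label{eq:majorant}
\E{\ow(b,X)\ind{X\ge x^i}\mid B=b}\ge x^iG(x^i|b).
\end{equation}
Equality holds if $i=1$ or $\ow(b,x^i)>\ow(b,x^{i-1})$, since the majorant meets the curve at its endpoints and corners. Propositions 1--3 of \cite{AH10}, which assume no order on the distributions, give
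\begin{equation} \label{eq:moap}
\RM=\E{\max_{A\in\setA(\mb{B})}\sum_{n\in A}\ow_n(Y_n)}.
\end{equation}

\section{Revenue under an Approximate Order} \label{sec:results}
In this section we work under the following hypothesis, where $\kappa\ge1$ is a parameter.

\begin{assumption} \label{as:order}
For every buyer $n$, all $s\subseteq t$ in $\setB_n$, and all $x\le y$ in $\setX_n$,
\begin{equation} \label{eq:order}
\frac{G_n(y|s)}{G_n(x|s)}\le\kappa\,\frac{G_n(y|t)}{G_n(x|t)}.
\end{equation}
\end{assumption}

For $\kappa=1$ this is the hazard rate order, under which \cite{AH10} proves $\RO=\RM$. Every instance satisfies Assumption~\ref{as:order} for some finite $\kappa$.

\subsection{An upper bound on the loss} \label{sec:upper}
Competition acts on a buyer like a cost of production. Give each buyer $k$ a real weight $z_k$, and fix the bundles and weights of all buyers other than $n$. Let $W$ be the largest weight of a feasible set of these other buyers. Let $W(b)$ be the largest weight of such a set whose bundles are all disjoint from $b$. Then $c(b)\triangleq W-W(b)$ is nonnegative and nondecreasing in $b$, and
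\begin{equation} \label{eq:cost}
\max_{A\in\setA(\mb{b})}\sum_{k\in A}z_k=W+\big(z_n-c(b_n)\big)^+.
\end{equation}

For a cost $c\ge0$, define the profit from offering bundle $b$ at price $x$, and the best such profit, by
\[
P(b,x,c)\triangleq(x-c)G(x|b),\qquad P(b,\infty,c)\triangleq0,\qquad \Phi(b,c)\triangleq\max_{x\in\setX\cup\{\infty\}}P(b,x,c).
\]
Essentially the same function $\Phi$ is used in \cite[Appendix C]{AH10}. Let $I$ be either $[c,\infty)$ or $(c,\infty)$. By \eqref{eq:majorant},
\[
P(b,x,c)\le\E{(\ow(b,X)-c)\ind{X\ge x}\mid B=b}\le\E{(\ow(b,X)-c)^+\mid B=b}.
\]
Both inequalities are equalities at the price $\min\{x\in\setX:\ow(b,x)\in I\}$. So this price maximizes the profit, and
\begin{equation} \label{eq:phi}
\Phi(b,c)=\E{(\ow(b,X)-c)^+\mid B=b}.
\end{equation}

These prices need not increase with the bundle. To correct this, define
\[
\uw(t,x)\triangleq\min_{s\in\setB:\,s\subseteq t}\ow(s,x).
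\]
The function $\uw$ is at most $\ow$, nonincreasing in the bundle, and nondecreasing in the value.

\begin{lemma} \label{lem:raise}
Let $c\ge0$, let $I$ be $[c,\infty)$ or $(c,\infty)$, and let $y\triangleq\min\{x\in\setX:\uw(t,x)\in I\}$. Under Assumption~\ref{as:order}, $P(t,y,c)\ge\Phi(t,c)/\kappa$.
\end{lemma}
\begin{proof}
Put $x_b\triangleq\min\{x\in\setX:\ow(b,x)\in I\}$. Then $y=\max_{s\subseteq t}x_s$. Choose $s\subseteq t$ with $y=x_s$, so that $y$ maximizes $P(s,\cdot,c)$. In particular $y\ge c$, and $P(t,y,c)\ge0$. This settles the case $\Phi(t,c)=0$.

If $\Phi(t,c)>0$, then $c<x_t<\infty$. Hence $\Phi(s,c)>0$ and $x_t\le y<\infty$. By \eqref{eq:order} and the optimality of $y$ for $s$,
\[
(y-c)\frac{G(y|t)}{G(x_t|t)}\ge\frac{y-c}{\kappa}\cdot\frac{G(y|s)}{G(x_t|s)}\ge\frac{x_t-c}{\kappa}.
\]
Multiplying by $G(x_t|t)$ gives the claim.
\end{proof}

The next statement passes from prices for one buyer to auctions. It is an application of the duality framework of Cai, Devanur, and Weinberg \cite{CDW16}, in the spirit of the reductions from many agents to one in \cite{Alaei12}.

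\begin{proposition} \label{prop:dual}
Let $\rho\ge1$. Suppose that for each buyer $n$ and each nondecreasing $c:\setB_n\to[0,\infty)$, there is a nondecreasing $\pi:\setB_n\to\setX_n\cup\{\infty\}$ with
\begin{equation} \label{eq:criterion}
\E{P_n(B_n,\pi(B_n),c(B_n))}\ge\frac1\rho\,\E{\Phi_n(B_n,c(B_n))}.
\end{equation}
Then $\RM\le\rho\RO$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:dual}.
\end{proof}

\begin{proposition} \label{prop:upper}
Under Assumption~\ref{as:order}, $\RM\le\kappa\RO$.
\end{proposition}
\begin{proof}
Given a nondecreasing cost $c$, the price $\pi(t)\triangleq\min\{x\in\setX:\uw(t,x)\ge c(t)\}$ is nondecreasing in $t$. By Lemma~\ref{lem:raise}, it satisfies \eqref{eq:criterion} with $\rho=\kappa$.
\end{proof}

\subsection{A matching example} \label{sec:example}
The proof above resolves every conflict between prices by raising the price of the larger bundle. The seller could also lower prices, compromise between them, or use lotteries. We now show that in the worst case none of this helps.

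The combinatorial part of the example is the following matrix. Its rows will be nested bundles, its columns will be prices, and its entries will be rescaled logarithms of revenues.

\begin{proposition} \label{prop:matrix}
For every integer $r\ge0$ and every $\delta\in(0,1)$, there are an integer $T$ and a matrix $g:[T]\times[T]\to\{0,1,\ldots,r\}$ with the following properties.
\begin{enumerate}[{\upshape(P1)}]
\item For all $i<i'$ and $j<j'$, $\;g(i,j')+g(i',j)\le g(i,j)+g(i',j')+r+1$.
\item For all but at most $\delta T$ rows $i$, there is a column $j>i$ with $g(i,j)=r$.
\item For every nondecreasing $\sigma:[T]\to[T]$, at most $\delta T$ rows $i$ have $g(i,\sigma(i))>0$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:matrix}.
\end{proof}

Without the term $r+1$, (P1) would say that $g$ is supermodular, or inverse Monge, and some monotone path would pass through a maximum of every row \cite{Burkard96}. On the other hand, putting $r$ on an antidiagonal and $0$ elsewhere makes the maxima hard to collect, but it violates supermodularity by $2r$. This corresponds to the loss of $\sqrt\kappa$ mentioned in Section~\ref{sec:introduction}. The point of Proposition~\ref{prop:matrix} is to reduce the violation from $2r$ to $r+1$.

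The example satisfies a condition stronger than Assumption~\ref{as:order}, namely the likelihood ratio order up to the same factor:
\begin{equation} \label{eq:lr}
p(y|s)\,p(x|t)\le\kappa\,p(x|s)\,p(y|t)\qquad\text{for all $s\subseteq t$ and $x<y$.}
\end{equation}
To derive \eqref{eq:order}, sum \eqref{eq:lr} over all pairs of values $x',y'$ with $x\le x'<y\le y'$, and add the inequality $G(y|s)G(y|t)\le\kappa G(y|s)G(y|t)$.

Proposition~\ref{prop:tight} is our main result.

\begin{proposition} \label{prop:tight}
For every $\kappa>1$ and $\epsilon>0$, there is an instance with one buyer and nested bundles such that:
\begin{enumerate}[{\upshape(i)}]
\item \eqref{eq:lr} holds, and hence so does Assumption~\ref{as:order};
\item $G(x|s)\le G(x|t)$ for all $x$ and all $s\subseteq t$;
\item $\RM/\RO\ge\kappa-\epsilon$.
\end{enumerate}
Consequently, the supremum of $\RM/\RO$ under Assumption~\ref{as:order} is exactly $\kappa$.
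\end{proposition}
\begin{proof}
Fix $r$, $\delta$, and a number $L\ge2$. Take $g$ from Proposition~\ref{prop:matrix}, and put
\[
f(i,j)\triangleq\kappa^{(g(i,j)-r)/(r+1)}\in[1/\kappa,1].
\]
The bundles are $[1]\subset[2]\subset\cdots\subset[T]$, and we refer to $[i]$ as bundle $i$. The values are $0,L,L^2,\ldots,L^T$. For $i,j\in[T]$, set
\[
p(L^j|i)\triangleq\kappa^{i-T}f(i,j)L^{-j},\qquad \Prob{B=i}\triangleq\frac{C}{T}\,\kappa^{T-i},
\]
where $C$ is a normalizing constant. The value $0$ gets the remaining conditional probability, which is positive since $L\ge2$. Note that
\begin{equation} \label{eq:mass}
L^j\,\Prob{B=i,X=L^j}=\frac CT f(i,j).
\end{equation}

\textit{The orders.} Since $f(i,j)\le\kappa f(i+1,j)$, each $p(L^j|i)$ is nondecreasing in $i$, and so $p(0|i)$ is nonincreasing in $i$. This gives (ii), and it gives \eqref{eq:lr} when $x=0$. For positive values, \eqref{eq:lr} reads $f(i,j')f(i',j)\le\kappa f(i,j)f(i',j')$, which is (P1).

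\textit{Known bundles.} For each row $i$ covered by (P2), post a price $L^j$ with $f(i,j)=1$. By \eqref{eq:mass},
\begin{equation} \label{eq:RM-lower}
\RM\ge(1-\delta)C.
\end{equation}

\textit{Private bundles.} Let $(q,m)$ satisfy IC and IR. For real $z>0$, let $u_i(z)$ be the maximum of $0$ and of the numbers
\[
q(i',x)-\frac{m(i',x)}{z},\qquad\text{over all types $(i',x)$ with $i'\ge i$ and $m(i',x)\ge0$.}
\]
Then $u_i(z)$ lies in $[0,1]$, is nondecreasing in $z$, and is nonincreasing in $i$. We claim that for all $i,j\in[T]$,
\begin{equation} \label{eq:payment}
m(i,L^j)\le\frac{L}{L-1}\,L^j\big(u_i(L^{j+1})-u_i(L^j)\big).
\end{equation}
This is clear if $m(i,L^j)<0$. Otherwise, IC and IR give $u_i(L^j)=q(i,L^j)-m(i,L^j)/L^j$, while the definition gives $u_i(L^{j+1})\ge q(i,L^j)-m(i,L^j)/L^{j+1}$. Subtracting yields \eqref{eq:payment}.

Let $\tau$ be uniform on $[0,1]$, and let $\sigma_\tau(i)$ be the largest $j\in[T]$ with $u_i(L^j)\le\tau$, or $1$ if there is none. The map $\sigma_\tau$ is nondecreasing, and
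\[
\Prob{\sigma_\tau(i)=j}\ge u_i(L^{j+1})-u_i(L^j).
\]
By IR, types with value $0$ pay at most $0$. Therefore \eqref{eq:mass}, \eqref{eq:payment}, and (P3) give
\[
\E{m(B,X)}\le\frac{L}{L-1}\cdot\frac CT\,\E{\sum_{i=1}^Tf(i,\sigma_\tau(i))}\le\frac{L}{L-1}\,C\big(\kappa^{-r/(r+1)}+\delta\big).
\]
Together with \eqref{eq:RM-lower}, this shows that
\[
\frac{\RM}{\RO}\ge\frac{(1-1/L)(1-\delta)}{\kappa^{-r/(r+1)}+\delta}.
\]
The right side tends to $\kappa$ as $r,L\to\infty$ and $\delta\to0$, which proves (iii). The last assertion follows from Proposition~\ref{prop:upper}.
\end{proof}

\subsection{Regular distributions} \label{sec:regular}
The distributions in the example are not regular, and for large $\kappa$ they cannot be. Let $\rho_{\mathrm{reg}}(\kappa)$ be the supremum of $\RM/\RO$ over regular instances, with any number of buyers, that satisfy Assumption~\ref{as:order}.

\begin{proposition} \label{prop:regular}
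As $\kappa\to\infty$,
\[
\ln\kappa-2\ln\ln\kappa-O(1)\le\rho_{\mathrm{reg}}(\kappa)\le\ln\kappa+\ln\ln\kappa+O(1).
\]
The lower bound holds already for one buyer with nested bundles.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:regular}.
\end{proof}

The reason for the difference is that concavity confines conflicting profit margins to a multiplicative range of about $\kappa$, which the seller can cover by scaling all margins at random. In Proposition~\ref{prop:tight}, the conflicts extend over arbitrarily many scales of price.

\subsection{A deterministic auction} \label{sec:auction}
Proposition~\ref{prop:upper} concerns auctions that may be randomized and are truthful only in Bayes-Nash equilibrium. The maximum weight algorithm of \cite{AH10} is deterministic and truthful in dominant strategies. Algorithm~\ref{alg:two} keeps both properties. It uses one weight to select candidates, and a smaller weight to confirm them. Fix $\theta\in[0,1)$ and a linear order on the sets of buyers. Given bundles and weights, the \textit{selected set} is the first feasible set of maximum total weight in this order.

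\begin{algorithm}[ht]
\caption{Maximum weight algorithm with confirmation} \label{alg:two}
On receiving the bids $(b_n,v_n)$, $1\le n\le N$:
\begin{enumerate}
\item Give each buyer $n$ the weight $\omega_n(b_n,v_n)\triangleq\max\{\uw_n(b_n,v_n),\ \theta\,\ow_n(b_n,v_n)\}$, and find the selected set $A$.
\item Declare $n\in A$ a winner if he is still in the selected set when his own weight is lowered to $\uw_n(b_n,v_n)$ and all other weights are left as in step 1.
\item Charge each winner the least value in $\setX_n$ with which he would win, given his reported bundle and the other bids. Losers pay nothing.
\end{enumerate}
\end{algorithm}

\begin{lemma} \label{lem:truthful}
For every instance and every $\theta\in[0,1)$, Algorithm~\ref{alg:two} produces a feasible allocation. Truthful bidding is a weakly dominant strategy and never gives a negative payoff.
\end{lemma}
\begin{proof}
The winners form a subset of the feasible set $A$. Fix the bids of the buyers other than $n$. Suppose $n$ is selected with bundle $t$ and weight $z$, and let $s\subseteq t$ and $z'\ge z$. With bundle $s$ and weight $z'$, the previously selected set is still feasible and has not lost weight, while the sets without $n$ are unaffected. So $n$ is again selected.

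As $\uw_n\le\omega_n$, it follows that $n$ wins exactly when he is selected with weight $\uw_n(b_n,v_n)$. By the monotonicity of $\uw_n$, he wins exactly when $v_n$ is at least a threshold $\pi(b_n)\in\setX_n\cup\{\infty\}$, and $\pi$ is nondecreasing. He pays $\pi(b_n)$ when he wins. A buyer of type $(b,x)$ thus gets $(x-\pi(b))^+$ by bidding truthfully. He gets at most $(x-\pi(t))^+\le(x-\pi(b))^+$ by reporting a bundle $t\supseteq b$, and at most $0$ by reporting any other bundle.
\end{proof}

\begin{proposition} \label{prop:auction}
Suppose Assumption~\ref{as:order} holds with $\kappa>1$, and let $\theta\triangleq\max\{1/2,\,1/(1+\sqrt{\kappa-1})\}$. The expected revenue $R$ of Algorithm~\ref{alg:two} satisfies
\[
\RO\le\RM\le
\begin{cases}
\big(\kappa+2\sqrt{\kappa-1}\big)R&\text{if $\kappa\le2$,}\\
2\kappa R&\text{if $\kappa\ge2$.}
\end{cases}
\]
\end{proposition}
\begin{proof}
Put $\lambda\triangleq\theta/(1-\theta)\ge1$. Fix a buyer $n$, his bundle $t$, and the types of the others. Until \eqref{eq:per-buyer}, expectations are over his value $X$ only, and $\ow$, $\uw$, and $\omega$ are evaluated at $(t,X)$.

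Let $c\triangleq c(t)$ be the cost in \eqref{eq:cost}, computed from the weights of step 1. The set $I$ of weights with which $n$ is selected is $[c,\infty)$ or $(c,\infty)$. He belongs to $A$ when $\omega\in I$, and he wins on the event $F\triangleq\{\uw\in I\}=\{X\ge y\}$, where $y$ is the price in Lemma~\ref{lem:raise}. Write $P\triangleq P(t,y,c)$ and $\Phi\triangleq\Phi(t,c)$. His expected payment is $c\,\Prob{F}+P$, and $\Phi\le\kappa P$.

On $F$ we have $\ow\ge\uw\ge c\ge0$, and so $\omega\le\ow$. If $\omega\in I$ but $F$ fails, then $\omega=\theta\ow\ge c$. In that case $\ow-c\ge(1-\theta)\ow$, and so $\omega\le\lambda(\ow-c)^+$. Let $a\triangleq\E{(\ow-c)\mathbf{1}_F}$, and note that $a\ge P$ by \eqref{eq:majorant}. Using \eqref{eq:phi} and then $\lambda\ge1$,
\begin{align}
\E{\omega\ind{n\in A}}&\le c\,\Prob{F}+a+\lambda(\Phi-a) \nonumber\\
&\le c\,\Prob{F}+P+\lambda(\Phi-P) \nonumber\\
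&\le\big(1+\lambda(\kappa-1)\big)\big(c\,\Prob{F}+P\big). \label{eq:per-buyer}
\end{align}

Now remove the conditioning and sum over $n$. The left side becomes the expected maximum total weight of a feasible set. This is at least $\theta\RM$, by \eqref{eq:moap} and $\omega_n\ge\theta\ow_n$. Hence
\[
\RM\le\left(\frac1\theta+\frac{\kappa-1}{1-\theta}\right)R,
\]
and substituting $\theta$ gives the stated bounds.
\end{proof}

\section{Discussion} \label{sec:discussion}
We collect some remarks on the scope of these results.

\begin{enumerate}[(a)]
\item
\textbf{Stochastic dominance}: First order stochastic dominance is the most direct way to say that larger bundles tend to be worth more. By Proposition~\ref{prop:tight}, imposing it in addition to Assumption~\ref{as:order} does not improve the worst case for any $\kappa$. Neither does replacing hazard rates by likelihood ratios. Letting $\kappa\to\infty$ shows that dominance alone guarantees no positive fraction of $\RM$.

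\item
\textbf{Distance from the exact order}: One might try to prove Proposition~\ref{prop:upper} by changing the tail probabilities by a bounded factor and applying \cite{AH10}. This is impossible for any $\kappa>1$. Take bundles $b_0,\ldots,b_H$ with $b_{2i}=\{i\}$ and $b_{2i+1}=\{i,i+1\}$, so that only consecutive bundles are nested. Take values $0,\ldots,H$, and let
\[
\log_\kappa G(x|b_k)\triangleq-(H+1)x+k\ind{x\text{ is odd}}.
\]
Assumption~\ref{as:order} holds, since $G(x|b_{k+1})/G(x|b_k)\in\{1,\kappa\}$. Suppose that $G'$ satisfies the exact order and $|\log_\kappa G'-\log_\kappa G|\le\Delta$ everywhere. Each function $\log_\kappa\big(G'(\cdot|b_{k+1})/G'(\cdot|b_k)\big)$ is then monotone, with total variation at most $1+4\Delta$. The sum of these $H$ functions changes by at least $H-4\Delta$ in absolute value at each of the $H$ steps. Hence $H-4\Delta\le1+4\Delta$, and $\Delta\ge(H-1)/8$ is unbounded.

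\item
\textbf{At most one winner}: Suppose that the bundles of different buyers always intersect. Then Algorithm~\ref{alg:two} with $\theta=0$ attains the exact factor $\kappa$. Here the cost of buyer $n$ is $c_n=\max_{k\ne n}\uw_k^+$, taken to be $0$ if $N=1$. By Lemma~\ref{lem:raise} and \eqref{eq:phi}, $\kappa$ times the revenue is at least the expectation of
\[
\sum_n\Big(c_n\ind{n\text{ wins}}+(\ow_n-c_n)^+\Big).
\]
It suffices to show that this sum is at least $\max_n\ow_n^+$. If no $\uw_n$ is positive, all costs are zero and this is clear. Otherwise a buyer $k$ with the largest $\uw_k$ wins. His term equals $\ow_k$, and $\ow_k\ge\uw_k=c_n$ for every $n\ne k$. So the terms of $k$ and $n$ add up to at least $\ow_n$.

\item
\textbf{Complexity}: Given $\ow_n$ and $\uw_n$, Algorithm~\ref{alg:two} finds the winners by solving at most $N+1$ maximum weight independent set problems of the kind solved once in \cite{AH10}. The number of bundles in Proposition~\ref{prop:tight} grows very quickly as $\epsilon\to0$, and we have not tried to minimize it.

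\item
\textbf{What is not determined}: For deterministic, dominant strategy auctions with many winners, Propositions~\ref{prop:tight} and~\ref{prop:auction} determine the worst-case loss against $\RM$ only to within a factor of two. For $\kappa=1+\epsilon$, they place it between $1+\epsilon$ and $1+O(\sqrt\epsilon)$. Our lower bounds compare auctions with $\RM$, so they leave room for better approximations of $\RO$. The logarithmic upper bound of Proposition~\ref{prop:regular} is proved only for Bayesian incentive compatibility.
\end{enumerate}

\section{Conclusions} \label{sec:conclusions}
If the hazard rate order of \cite{AH10} holds up to a factor $\kappa$, then private bundles cost the seller a factor of at most $\kappa$, and no smaller factor is valid for any $\kappa>1$. The worst case occurs with one buyer, nested bundles, and stochastically ordered values. Regularity reduces the factor to about $\ln\kappa$ for large $\kappa$. Without regularity, a maximum weight auction with one confirmation step comes within a factor of two of the best possible guarantee, and it is deterministic and truthful in dominant strategies.

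\appendix
\section{Proof of Proposition \ref{prop:dual}} \label{app:dual}
The following lemma is the strong duality statement of \cite{CDW16}, specialized to our model. We include its short proof.

\begin{lemma} \label{lem:dual}
There are functions $\varphi_n:\setB_n\times\setX_n\to\mathbb{R}$ such that
\begin{equation} \label{eq:dual-value}
\RO=\E{\max_{A\in\setA(\mb{B})}\sum_{n\in A}\varphi_n(Y_n)},
\end{equation}
and $\E{q_n(Y_n)\varphi_n(Y_n)}\ge\E{m_n(Y_n)}$ for every pair $(q_n,m_n)$ satisfying \eqref{eq:ic} and \eqref{eq:ir}.
\end{lemma}
\begin{proof}
The number $\RO$ is the value of a finite, feasible, bounded linear program. Its variables are the expected payments $m_n(b,x)$ and, for each bid vector, a probability distribution on the feasible sets. Attach optimal nonnegative multipliers to \eqref{eq:ic} and \eqref{eq:ir}. The Lagrangian is $\sum_n\mathcal{L}_n(q_n,m_n)$, where the linear form $\mathcal{L}_n$ is $\E{m_n(Y_n)}$ plus the weighted slacks of the constraints of buyer $n$.

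By strong duality, the maximum of the Lagrangian over all feasible allocation rules and all real payments is $\RO$. This is finite, so the coefficients of the payments vanish. Every type has positive probability, so we can write $\mathcal{L}_n(q_n,m_n)=\E{q_n(Y_n)\varphi_n(Y_n)}$. Maximizing separately for each bid vector gives \eqref{eq:dual-value}. The second assertion holds because the slacks are nonnegative.
\end{proof}

Let $\xi_1,\ldots,\xi_N$ be Bernoulli variables with mean $1/\rho$, independent of each other and of the types. Fix $n$ and a nondecreasing cost $c\ge0$, and take $\pi$ as in \eqref{eq:criterion}. Selling bundle $b$ at price $\pi(b)$ satisfies \eqref{eq:ic} and \eqref{eq:ir}, because $\pi$ is nondecreasing. By Lemma~\ref{lem:dual}, \eqref{eq:criterion}, and \eqref{eq:phi},
\begin{align}
\E{(\varphi_n(Y_n)-c(B_n))^+}&\ge\E{(\varphi_n(Y_n)-c(B_n))\ind{X_n\ge\pi(B_n)}} \nonumber\\
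&\ge\E{P_n(B_n,\pi(B_n),c(B_n))} \nonumber\\
&\ge\E{(\xi_n\ow_n(Y_n)-c(B_n))^+}. \label{eq:replace}
\end{align}

In \eqref{eq:dual-value}, replace $\varphi_n(Y_n)$ by $\xi_n\ow_n(Y_n)$ for one buyer at a time. At the step for buyer $n$, condition on $(Y_k,\xi_k)$ for all $k\ne n$. This fixes $W$ and $c$ in \eqref{eq:cost} and does not change the law of $(Y_n,\xi_n)$. By \eqref{eq:replace}, the step does not increase the expectation. After $N$ steps,
\[
\RO\ge\E{\max_{A\in\setA(\mb{B})}\sum_{n\in A}\xi_n\ow_n(Y_n)}\ge\frac{\RM}{\rho}.
\]
For the last inequality, use a set attaining the maximum in \eqref{eq:moap}, chosen as a function of the types alone. This proves Proposition~\ref{prop:dual}.

\section{Proof of Proposition \ref{prop:matrix}} \label{app:matrix}
We use induction on $r$, for all $\delta$ at once. The induction carries one more property, a triangle inequality whose error does not grow with $r$:
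\begin{enumerate}
\item[(P4)] For all $i<j<k$, $\;g(i,k)\le g(i,j)+g(j,k)+1$.
\end{enumerate}
For $r=0$, the zero matrix of any size $T\ge1/\delta$ satisfies (P1)--(P4).

Suppose the claim holds for $r$, and let $\delta$ be given. Put $D\triangleq\lceil2/\delta\rceil$ and $\delta'\triangleq\delta/(2D)$. Let $h:[H]\times[H]\to\{0,\ldots,r\}$ satisfy (P1)--(P4) with parameters $r$ and $\delta'$. We construct a matrix $g$ for $r+1$ and $\delta$.

Rows and columns are indexed by $[H]^D\times[D]$ in lexicographic order, so $T=DH^D$. An index $i=(i_1,\ldots,i_D;i_*)$ consists of a \textit{word} $(i_1,\ldots,i_D)$ followed by a \textit{tag} $i_*$. Write $i\prec j$ if the word of $i$ strictly precedes the word of $j$. In that case let $d(i,j)$ be the first position where the words differ. Define
\[
g(i,j)\triangleq
\begin{cases}
h(i_d,j_d)+\ind{i_*=d}&\text{if $i\prec j$, where $d=d(i,j)$,}\\
0&\text{otherwise.}
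\end{cases}
\]
Thus $h$ is repeated at each of $D$ scales, and every row has a bonus of $1$ at the scale named by its tag. The entries lie in $\{0,\ldots,r+1\}$. We will often use the following property of the lexicographic order: if $i\le j\le k$ and $d=d(i,k)$, then $j$ shares its first $d-1$ letters with $i$ and $k$, and $i_d\le j_d\le k_d$.

\begin{lemma} \label{lem:triangle}
Let $i\prec k$ and $d=d(i,k)$. If $j$ and $j'$ both lie between $i$ and $k$, and $j_d=j'_d$, then
\[
g(i,k)\le g(i,j)+g(j',k)+1.
\]
In particular, $g$ satisfies {\upshape(P4)}.
\end{lemma}
\begin{proof}
Let $\ell\triangleq j_d=j'_d$. If $\ell=k_d$, then $g(i,j)=g(i,k)$. If $\ell=i_d$, then $g(j',k)\ge h(i_d,k_d)\ge g(i,k)-1$. If $i_d<\ell<k_d$, then (P4) for $h$ gives
\[
g(i,k)\le h(i_d,\ell)+\ind{i_*=d}+h(\ell,k_d)+1\le g(i,j)+g(j',k)+1.
\]
To obtain (P4), take $j'=j$, and note that $g(i,k)=0$ if $i$ and $k$ have the same word.
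\end{proof}

\begin{lemma} \label{lem:rectangle}
For all $i<i'$ and $j<j'$, $\;g(i,j')+g(i',j)\le g(i,j)+g(i',j')+r+2$.
\end{lemma}
\begin{proof}
If $g(i',j)=0$, the left side is at most $r+1$. Otherwise $i<i'\prec j<j'$. Let $d\triangleq d(i,j')$. All four words share their first $d-1$ letters, and $i_d\le i'_d\le j_d\le j'_d$.

Suppose that $i'_d<j_d$. Then all four entries are defined at position $d$. Each row has the same bonus on both sides of the inequality, so the bonuses cancel. What remains follows from (P1) for $h$, or is trivial if $i_d=i'_d$ or $j_d=j'_d$.

Suppose instead that $i'_d=j_d$. Lemma~\ref{lem:triangle}, applied to the pair $i\prec j'$ with intermediate indices $j$ and $i'$, gives $g(i,j')\le g(i,j)+g(i',j')+1$. Adding $g(i',j)\le r+1$ finishes the proof.
\end{proof}

\begin{lemma} \label{lem:peaks}
For all but at most $\delta T$ rows $i$, there is a column $j>i$ with $g(i,j)=r+1$.
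\end{lemma}
\begin{proof}
Consider the rows with a given tag $d$. By (P2) for $h$, all but at most a fraction $\delta'$ of them have a letter $\ell>i_d$ with $h(i_d,\ell)=r$. Obtain $j$ from $i$ by replacing $i_d$ with $\ell$. Then $j>i$ and $g(i,j)=r+1$.
\end{proof}

\begin{lemma} \label{lem:paths}
For every nondecreasing $\sigma$, at most $\delta T$ rows $i$ have $g(i,\sigma(i))>0$.
\end{lemma}
\begin{proof}
Every such row has $i\prec\sigma(i)$. With $d=d(i,\sigma(i))$, it satisfies $i_*=d$ or $h(i_d,\sigma(i)_d)>0$.

For each word, at most one row is of the first kind. Indeed, suppose that $i<i'$ are two such rows with the same word. Since $i\prec\sigma(i)\le\sigma(i')$, we have $d(i',\sigma(i'))\le d(i,\sigma(i))$. This contradicts $i'_*>i_*$. So there are at most $T/D$ rows of the first kind.

For the second kind, fix a position $d$ and a prefix of length $d-1$. Consider the rows $i$ with this prefix for which $i\prec\sigma(i)$, $d(i,\sigma(i))=d$, and $h(i_d,\sigma(i)_d)>0$. Their images under $\sigma$ have the same prefix. For each letter that occurs as $i_d$ among these rows, choose one such row, and map the letter to $\sigma(i)_d$. This partial map is nondecreasing, and so it extends to a nondecreasing map from $[H]$ to $[H]$. By (P3) for $h$, at most $\delta'H$ letters occur. Hence these rows form at most a fraction $\delta'$ of all rows with the given prefix. Summing over prefixes and positions gives at most $D\delta'T$ rows of the second kind.

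The total is at most $(1/D+D\delta')T\le\delta T$.
\end{proof}

Lemmas~\ref{lem:triangle}--\ref{lem:paths} establish (P1)--(P4) for $r+1$ and $\delta$. This proves Proposition~\ref{prop:matrix}.

\section{Proof of Proposition \ref{prop:regular}} \label{app:regular}
The two bounds are proved in separate lemmas. The first uses the familiar device of scaling a pricing by a random factor, at a loss logarithmic in the range of the factor; see, e.g., \cite{Chawla19}.

\begin{lemma} \label{lem:reg-upper}
Let $\eta\in(0,1)$ and $\Lambda\triangleq\kappa/(\eta(1-\eta))$. Every regular instance satisfying Assumption~\ref{as:order} has
\[
\RM\le\frac{2+\ln\Lambda}{1-\eta}\,\RO.
\]
\end{lemma}
\begin{proof}
We verify \eqref{eq:criterion}. Fix a buyer and a nondecreasing cost $c\ge0$. Abbreviate $P(b,x,c(b))$ to $P_b(x)$ and $\Phi(b,c(b))$ to $\Phi_b$. The bundles with $c(b)\ge x^K$ have $\Phi_b=0$, and they form an upward closed family. We give them the price $\infty$ throughout, and consider only the other bundles, for which $\Phi_b>0$. Define
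\begin{gather*}
\ell_t\triangleq\min\{x\in\setX:P_t(x)\ge(1-\eta)\Phi_t\},\qquad h_t\triangleq\max_{s\subseteq t}\ell_s,\\
k_t\triangleq\max\big(\{c(t)\}\cup\{x\in\setX:x<h_t\}\big).
\end{gather*}
Then $c(t)<\ell_t\le h_t$ and $c(t)\le k_t<h_t$. Both $h_t$ and $k_t$ are nondecreasing in $t$. We claim that
\begin{equation} \label{eq:range}
\ell_t<h_t\quad\Longrightarrow\quad\frac1\Lambda\le\frac{\ell_t-c(t)}{k_t-c(t)}\le1.
\end{equation}

Suppose that $\ell_t<h_t$, and put $x\triangleq\ell_t$ and $y\triangleq k_t$. Then $y$ is the largest value below $h_t$, so $x\le y$, which is the right inequality. Choose $s\subseteq t$ with $\ell_s=h_t$, and let $z$ maximize $P_s$. Then $c(s)\le c(t)<x\le y<\ell_s\le z<\infty$. By regularity, $P_s(\cdot)$ is a concave function of $G(\cdot|s)$. As $P_s(x)\ge0$ and $y<\ell_s$,
\[
(1-\eta)\Phi_s>P_s(y)\ge\frac{G(x|s)-G(y|s)}{G(x|s)-G(z|s)}\,\Phi_s\ge\left(1-\frac{G(y|s)}{G(x|s)}\right)\Phi_s.
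\]
Thus $G(y|s)/G(x|s)>\eta$, and \eqref{eq:order} gives $G(y|t)\ge\eta G(x|t)/\kappa$. Therefore
\[
\frac{\eta}{\kappa}\,(y-c(t))G(x|t)\le P_t(y)\le\Phi_t\le\frac{(x-c(t))G(x|t)}{1-\eta},
\]
which proves \eqref{eq:range}.

For $a\in[1/\Lambda,1]$, let $\pi_a(t)$ be the least value in $\setX$ that is at least $(1-a)c(t)+ak_t$. This price is nondecreasing in $t$. The prices $h_t$ and $\pi_a(t)$ all yield nonnegative profit. We claim that for every $t$,
\begin{equation} \label{eq:mixture}
P_t(h_t)+P_t(\pi_{1/\Lambda}(t))+\int_{1/\Lambda}^1P_t(\pi_a(t))\,\frac{da}{a}\ge P_t(\ell_t)\ge(1-\eta)\Phi_t.
\end{equation}
If $\ell_t=h_t$, the first term suffices. Otherwise, let $a_0$ be the ratio in \eqref{eq:range}. For $a\le a_0$ we have $\pi_a(t)\le\ell_t$, and so $P_t(\pi_a(t))\ge a(k_t-c(t))G(\ell_t|t)$. The second and third terms then add up to at least $a_0(k_t-c(t))G(\ell_t|t)=P_t(\ell_t)$.

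The left side of \eqref{eq:mixture} combines nondecreasing price functions with total weight $2+\ln\Lambda$. Taking the expectation over $t$ shows that one of them satisfies \eqref{eq:criterion} with $\rho=(2+\ln\Lambda)/(1-\eta)$. Proposition~\ref{prop:dual} completes the proof.
\end{proof}

The choice $\eta=1/\ln\kappa$ gives the upper bound in Proposition~\ref{prop:regular}. For the lower bound, we start from the usual equal revenue example of price discrimination (see \cite{Bergemann19}). We add to each segment a regular tail that is heavy enough for Assumption~\ref{as:order}.

\begin{lemma} \label{lem:reg-lower}
For all large $\kappa$, there is a regular instance with one buyer and nested bundles that satisfies Assumption~\ref{as:order} and has $\RM/\RO\ge\ln\kappa-2\ln\ln\kappa-O(1)$.
\end{lemma}
\begin{proof}
Let $\gamma\triangleq1/\ln^2\kappa$ and $H\triangleq\lfloor\kappa\gamma(1-\gamma)\rfloor$. Draw $J\in[H]$ with $\Prob{J\ge j}=1/j$, and put
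\[
\mu\triangleq\E{J}=\sum_{j=1}^H\frac1j=\ln\kappa-2\ln\ln\kappa+O(1).
\]
If $J=j$, the buyer wants the bundle $\{j,\ldots,H\}$, which we label by $j$. His possible values are $0,1,\ldots,H$. Each of $0,\ldots,j-1$ has conditional probability $\gamma/j$, and
\[
G(x|j)\triangleq\frac{(1-\gamma)\gamma}{x-j+\gamma}\qquad\text{for $j\le x\le H$.}
\]
For $x<j$, the virtual valuation $x-jG(x+1|j)/\gamma$ is increasing and at most $j-1$. It equals $j-\gamma$ for $j\le x<H$, and it equals $H$ at $x=H$. So the instance is regular. Every tail probability is at least $(1-\gamma)\gamma/H\ge1/\kappa$. Hence the right side of \eqref{eq:order} is at least $1$, and Assumption~\ref{as:order} holds. Posting the price $j$ for bundle $j$ shows that $\RM\ge(1-\gamma)\mu$.

Now let $(q,m)$ satisfy IC and IR. Put $q_j\triangleq q(j,j)$ and $u_j\triangleq jq_j-m(j,j)$. Type $(j+1,j+1)$ wants a subset of bundle $j$ and can bid $(j,j)$, so $u_{j+1}\ge u_j+q_j$. As $u_1\ge0$,
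\[
\E{m(J,J)}\le\sum_{j=1}^Hq_j\big(j\,\Prob{J=j}-\Prob{J>j}\big)=q_H\le1.
\]
For every $j$ we have $p(j|j)\ge\alpha\triangleq(1-\gamma)/(1+\gamma)$. By IR no type pays more than his value, and so
\[
\E{X-m(J,X)}\ge\alpha\,\E{J-m(J,J)}\ge\alpha(\mu-1).
\]
Also $\E{X\mid J=j}=\sum_{x=1}^HG(x|j)\le j+\gamma\mu$, so that $\E{X}\le(1+\gamma)\mu$. It follows that
\[
\RO\le(1+\gamma)\mu-\alpha(\mu-1)\le1+3\gamma\mu.
\]
Since $\gamma\mu^2=O(1)$, we get $\RM/\RO\ge(1-\gamma)\mu/(1+3\gamma\mu)=\mu-O(1)$.
\end{proof}

This completes the proof of Proposition~\ref{prop:regular}.

\end{document}
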